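\documentclass[conference,onecolumn,a4paper,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\dlo}{\underline{\delta}}
\newcommand{\dhi}{\overline{\delta}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\SU}{\mathcal{S}_U}
\newcommand{\SP}{\mathcal{S}_P}
\newcommand{\gB}{\mathrm{B}}
\newcommand{\gC}{\mathrm{C}}

\begin{document}

\title{The Exact Privacy-Utility Trade-Off\\ of Bayesian Hypothesis Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A data sequence is processed so that a utility hypothesis can still be tested with error exponent $\lambda$, while the error exponent of a test on a privacy hypothesis is made as small as possible. For binary hypotheses, and with the utility requirement replaced by a stronger one on Chernoff information, Li and Oechtering expressed the optimal privacy exponent as an infimum over all block lengths. Here the problem is solved in single-letter form, for both requirements and for any finite numbers of hypotheses. Under the requirement on the error probability itself, the optimal privacy exponent is $\lambda$ clipped to an explicit interval. Under the Chernoff requirement it is given by finitely many convex programs, two in the binary case. The gap between the two exponents is bounded sharply. Both are approached at rate $O(\log n/n)$, and causal policies suffice whenever the processing budget is positive.
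\end{abstract}

\section{Introduction}
Hypothesis tests enter privacy problems in two roles. The quality of a test can be the utility, with the leakage limited in terms of mutual information \cite{liaoMI}, maximal leakage \cite{liaoML}, or local differential privacy \cite{kairouz,ghazi}. It can also be the leakage, with the utility protected by a distortion constraint \cite{log}. In the model of Li and Oechtering \cite{lo}, which is motivated by smart metering, it plays both roles: a utility hypothesis and a privacy hypothesis are tested on one released sequence.

For i.i.d.\ observations, the Bayesian error exponent is a Chernoff information \cite{chernoff}, or the least of several when there are more than two hypotheses \cite{leang}. A released sequence may have arbitrary memory. Accordingly, the main result \cite[Theorem 2]{lo} identifies the limit inferior of the optimal privacy exponent with an infimum of Chernoff information rates over all block lengths and policies. That paper leaves four matters open. The infimum is not evaluated and no optimal policy is given. The natural guarantee on the utility error probability is replaced, for tractability, by a guarantee on Chernoff information. Both hypotheses are binary. Finally, it is not decided whether the trade-off is convex. We know of no later work that resolves them.

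This paper settles all four. Theorem~\ref{thm} shows that the limit exists and gives it in single-letter form. Under the natural guarantee it equals
\[
\min\{\max\{\lambda,\dlo\},\dhi\},
\]
where the thresholds $\dlo\le\dhi$ do not depend on $\lambda$. Under the Chernoff guarantee, $\dhi$ is replaced by the least value of finitely many convex programs, which evaluates the infimum in \cite{lo}. Examples show that the trade-off need be neither convex nor concave, and that the Chernoff guarantee can raise the privacy exponent from $0$ to almost $\lambda$.

Several ingredients come from earlier work. Tondi, Merhav, and Barni \cite{tondi} use types, and randomization with exponentially small probabilities, to analyze detection games under a hard distortion constraint. Our $\dlo$ is the analogue of their Bayesian exponent; their problem has no utility test. Mechanisms that send whole type classes to one output appear in \cite{liaoHard}. Building an energy reserve in a short initial phase is familiar from \cite{ozel,giaconi}.

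\section{Problem Statement}
We use the model of \cite{lo} with arbitrary finite hypothesis alphabets. The utility hypothesis $U$ and the privacy hypothesis $P$ take values in $\mathcal U$ and $\mathcal P$, each of size at least two. Elements of $\Theta=\mathcal U\times\mathcal P$ are written $\theta=(u,p)$, $\theta'=(u',p')$, $\theta_j=(u_j,p_j)$. Each has prior probability at least $p_{\min}>0$. Let
\[
\SU=\{(\theta,\theta'):u\ne u'\},\qquad \SP=\{(\theta,\theta'):p\ne p'\}.
\]
Under $\theta$, the data $X^n$ are i.i.d.\ with pmf $p_{X|\theta}$. These pmfs are distinct and have a common finite support $\mathcal X\subset\mathbb R$. The noise $Z^n$ is independent of the data and the hypotheses, and is i.i.d.\ with pmf $p_Z$ and finite support $\mathcal Z\subset\mathbb R$. We put $\mathcal A=\mathcal X\times\mathcal Z$ and $R_\theta=p_{X|\theta}\times p_Z$.

A management policy is a randomized map from $(x^n,z^n)$ to $y^n\in\mathcal X^n$, not depending on $\theta$, such that with probability one
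\begin{equation}
0\le\frac1n\sum_{i=1}^n(y_i+z_i-x_i)\le s. \label{con}
\end{equation}
A policy exists if and only if $\mathcal Z\subset[0,s]$, which we assume. Necessity is seen from constant inputs with $x_i=\max\mathcal X$ or $x_i=\min\mathcal X$, and sufficiency from $y^n=x^n$. A policy is \emph{causal} if $y_t$ depends only on $(x^t,z^t)$ and private randomness.

Given a policy, $q_\theta$ is the pmf of $Y^n$ under $\theta$. All $q_\theta$ have the same support. The minimal error probabilities of estimating $U$ and $P$ from $Y^n$ are $\alpha_U$ and $\alpha_P$. Logarithms are natural. For pmfs $f,g$ with a common support, let
\[
C_\mu(f\|g)=-\log\sum_a f(a)^\mu g(a)^{1-\mu},\qquad C(f\|g)=\max_{0\le\mu\le1}C_\mu(f\|g).
\]
We consider a Bayes error guarantee and a Chernoff guarantee on the utility test:
\begin{gather}
\alpha_U\le e^{-n\lambda}, \tag{B}\\
\min_{(\theta,\theta')\in\SU}C(q_\theta\|q_{\theta'})\ge n\lambda+\kappa, \tag{C}
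\end{gather}
where $\kappa\ge0$ is a constant. For $G\in\{\gB,\gC\}$, let $\alpha^*_G(n)$ be the supremum of $\alpha_P$ over the policies that meet guarantee $G$. Throughout,
\[
0\le\lambda<\lmax:=\min_{(\theta,\theta')\in\SU}C(p_{X|\theta}\|p_{X|\theta'}).
\]
The problem of \cite{lo} is the case $G=\gC$, $|\mathcal U|=|\mathcal P|=2$, $\kappa=\log(8p_{\max})>0$, with $p_{\max}$ the largest prior probability. By data processing, no $\lambda\ge\lmax$ is feasible there. Our assumptions thus include every feasible pair $(s,\lambda)$ of \cite[Theorem 2]{lo}. Constants in $O(\cdot)$ may depend on the model and on $s,\lambda,\kappa$.

\section{Error Exponent of the Privacy Hypothesis Test}
This section states matching bounds on the privacy exponent. They are evaluated in Section~\ref{sec:opt}.

\subsection{Reduction to Pairs of Types}
As in \cite{leang}, composite tests are compared with binary ones. Let $\beta(\theta,\theta')=\sum_{y^n}\min\{q_\theta(y^n),q_{\theta'}(y^n)\}$. Then
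\begin{equation}
p_{\min}\max_{\SU}\beta\le\alpha_U\le|\Theta|^2\max_{\SU}\beta,\qquad
p_{\min}\max_{\SP}\beta\le\alpha_P\le|\Theta|^2\max_{\SP}\beta. \label{pair}
\end{equation}
The lower bounds hold because any decision is wrong under $\theta$ or under $\theta'$. The upper bounds hold because the maximum likelihood estimate equals $\theta'$ with probability at most $\beta(\theta,\theta')$ under $\theta$.

For a pmf $Q$ on $\mathcal A$, write $D_\theta(Q)=D(Q\|R_\theta)$ and $m(Q)=\mathbb E_Q[X-Z]$. Jensen's inequality gives $\mu D_\theta(Q)+(1-\mu)D_{\theta'}(Q)\ge C_\mu(p_{X|\theta}\|p_{X|\theta'})$. Hence
\begin{equation}
\max\{D_\theta(Q),D_{\theta'}(Q)\}\ge\lmax\quad\text{for all }Q\text{ and }(\theta,\theta')\in\SU. \label{sep}
\end{equation}

For $s>0$, call $Q_1,Q_2$ \emph{compatible} if $|m(Q_1)-m(Q_2)|\le s$. For $s=0$ we have $\mathcal Z=\{0\}$, and the arithmetic of $\mathcal X$ matters. In this case compatibility means that $Q_1-Q_2$ lies in the real span of the lattice
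\[
\Lambda=\Big\{k\in\mathbb Z^{\mathcal X}:\sum_x k(x)=\sum_x x\,k(x)=0\Big\}.
\]
In both cases the compatible pairs form a compact, convex, symmetric set that contains every $(Q,Q)$. By (\ref{con}), two inputs that can produce the same output have compatible types.

\begin{definition}
A configuration is a tuple $\omega=(\theta_1,\theta_2,Q_1,Q_2)$ with $(\theta_1,\theta_2)\in\SP$ and $Q_1,Q_2$ compatible. Let $\Omega$ be the set of configurations and $\Omega_=$ the subset with $u_1=u_2$. Define
\begin{gather*}
d(\omega)=\max_{j=1,2}D_{\theta_j}(Q_j),\qquad
h_\omega(\theta)=\min_{j=1,2}\{D_\theta(Q_j)-D_{\theta_j}(Q_j)\},\\
\dlo=\min_{\Omega}d,\qquad \dhi=\min_{\Omega_=}d.
\end{gather*}
\end{definition}

A configuration describes an output that confuses $\theta_1$ with $\theta_2$ because it is produced from both types $Q_1$ and $Q_2$. The function $h_\omega$ measures how much rarer that output is under each $\theta$. The next lemma is proved in Appendix~\ref{app:lem}.

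\begin{lemma}\label{lem}
If $\omega$ minimizes $d$ over $\Omega$, then $h_\omega(\theta)\ge0$ for all $\theta$. If $\omega$ minimizes $d$ over $\Omega_=$, then $h_\omega(\theta)\ge0$ for all $\theta$ with $u=u_1$.
\end{lemma}

\subsection{Lower and Upper Bounds on the Error Exponent}
The two guarantees will differ only through the range of one parameter. For $(\theta,\theta')\in\SU$, let
\[
M^{\gB}_{\theta\theta'}=[0,1],\qquad
M^{\gC}_{\theta\theta'}=\{\mu\in[0,1]:C_\mu(p_{X|\theta}\|p_{X|\theta'})\ge\lambda\}.
\]
The second set is a nonempty closed interval, since $C_\mu$ is continuous and concave in $\mu$ and $\lambda<\lmax$. Put
\begin{equation}
J_G(\omega)=\max\Big\{d(\omega),\ \lambda-\min_{(\theta,\theta')\in\SU}\ \max_{\mu\in M^G_{\theta\theta'}}\big[\mu h_\omega(\theta)+(1-\mu)h_\omega(\theta')\big]\Big\}. \label{J}
\end{equation}
This is a continuous function on the compact set $\Omega$.

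\begin{proposition}\label{conv}
For every $n$ and every policy that meets guarantee $G$,
\[
\alpha_P\le p_{\min}^{-1}|\Theta|^2(n+1)^{2|\mathcal A|}\exp\Big(-n\min_\Omega J_G\Big).
\]
\end{proposition}

\begin{proposition}\label{ach}
Let $\omega\in\Omega$. For all large $n$ there is a policy that meets guarantee $G$ and has
\[
\beta(\theta_1,\theta_2)\ge\exp\big(-nJ_G(\omega)-O(\log n)\big).
\]
If $s>0$, this policy is causal and satisfies (\ref{con}) on every prefix of the horizon.
\end{proposition}

The proofs are in Appendices~\ref{app:conv} and~\ref{app:ach}. The policy normally discloses the type of the data. On inputs of type close to $Q_1$ or $Q_2$ it may instead emit one fixed sequence, with probabilities tuned to the utility guarantee.

\section{Optimal Management of the Two Tests}\label{sec:opt}
Let $\mu_{\theta\theta'}=\max M^{\gC}_{\theta\theta'}$. For $\omega\in\Omega_=$ define
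\begin{equation}
F(\omega)=\max\Big\{d(\omega),\ \max_{\theta:\,u\ne u_1}\ \max_{\theta':\,u'=u_1}\big[\lambda-\mu_{\theta\theta'}h_\omega(\theta)-(1-\mu_{\theta\theta'})h_\omega(\theta')\big]\Big\}. \label{F}
\end{equation}
Each $h_\omega(\theta)$ is a minimum of two linear functions of $(Q_1,Q_2)$, so $F$ is convex in $(Q_1,Q_2)$. Minimizing $F$ over $\Omega_=$ therefore takes one convex program for each $u_1$ and each unordered pair $\{p_1,p_2\}$.

\begin{theorem}\label{thm}
Let $\mathcal Z\subset[0,s]$ and $0\le\lambda<\lmax$. For $G\in\{\gB,\gC\}$,
\begin{equation}
\frac1n\log\frac1{\alpha_G^*(n)}=E_G+O\Big(\frac{\log n}{n}\Big), \label{main}
\end{equation}
where
\begin{equation}
E_{\gB}=\min\big\{\max\{\lambda,\dlo\},\ \dhi\big\},\qquad
E_{\gC}=\min\Big\{\max\{\lambda,\dlo\},\ \min_{\Omega_=}F\Big\}. \label{E}
\end{equation}
If $s>0$, (\ref{main}) remains true when the policies must be causal and satisfy (\ref{con}) on every prefix.
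\end{theorem}

\begin{IEEEproof}
By (\ref{pair}) and Propositions~\ref{conv} and~\ref{ach}, all the assertions hold with $\min_\Omega J_G$ in place of $E_G$. We evaluate this minimum.

Put $E_0=\max\{\lambda,\dlo\}$. By Lemma~\ref{lem}, a minimizer of $d$ over $\Omega$ has $J_G\le E_0$. If $\omega\notin\Omega_=$, then $(\theta_1,\theta_2)\in\SU$. Since $h_\omega(\theta_1)\le0$ and $h_\omega(\theta_2)\le0$, this gives $J_G(\omega)\ge\max\{d(\omega),\lambda\}\ge E_0$. Hence
\begin{equation}
\min_\Omega J_G=\min\Big\{E_0,\ \min_{\Omega_=}J_G\Big\}. \label{split}
\end{equation}

Now let $\omega\in\Omega_=$ and $d(\omega)\le r<\lambda$. Then $D_{\theta_j}(Q_j)<\lmax$ for $j=1,2$. For every $\theta$ with $u\ne u_1$, (\ref{sep}) gives $D_\theta(Q_j)\ge\lmax$, and so
\begin{equation}
h_\omega(\theta)\ge\lmax-d(\omega)>\lambda-r. \label{outer}
\end{equation}
The inequality $J_G(\omega)\le r$ says that each $(\theta,\theta')\in\SU$ admits a $\mu\in M^G_{\theta\theta'}$ with
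\begin{equation}
\mu h_\omega(\theta)+(1-\mu)h_\omega(\theta')\ge\lambda-r. \label{cond}
\end{equation}
This requirement is unchanged when $\theta$ and $\theta'$ are exchanged, so we may assume $u\ne u_1$.

For $G=\gB$, the choice $\mu=1$ satisfies (\ref{cond}) by (\ref{outer}). Thus $J_{\gB}(\omega)\le r$.

For $G=\gC$, suppose first that $h_\omega(\theta')\ge\lambda-r$, as is the case when $u'\ne u_1$. Then (\ref{cond}) holds for every $\mu\in[0,1]$. Otherwise the left side of (\ref{cond}) increases with $\mu$, and the best choice is $\mu_{\theta\theta'}$. Thus $J_{\gC}(\omega)\le r$ if and only if $F(\omega)\le r$.

Consequently, on $\Omega_=$ we have $J_{\gB}=d$ whenever either is below $\lambda$, and $J_{\gC}=F$ whenever either is below $\lambda$. All four functions are at least $\dlo$. A value that is at least $\lambda$ is therefore at least $E_0$ and has no effect on (\ref{split}). This proves (\ref{E}).
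\end{IEEEproof}

Under (B), the privacy exponent is thus constant for $\lambda\le\dlo$, equals $\lambda$ between $\dlo$ and $\dhi$, and is constant again beyond $\dhi$. The following corollary bounds the cost of using (C) instead. We write $t^+=\max\{t,0\}$.

\begin{corollary}\label{cor}
If $\lambda\le\dhi$, then $E_{\gC}=E_{\gB}$. In general,
\begin{equation}
0\le E_{\gC}-E_{\gB}\le(2\lambda-\lmax)^+. \label{gap}
\end{equation}
\end{corollary}

\begin{IEEEproof}
Since $F\ge d\ge\dhi$ on $\Omega_=$, we have $E_{\gC}\ge E_{\gB}$, and both equal $E_0$ when $\lambda\le\dhi$.

Let $\lambda>\dhi$, so that $E_{\gB}=\dhi$, and put $t=\lambda/\lmax$. If $\mu^*$ maximizes $C_\mu(p_{X|\theta}\|p_{X|\theta'})$, concavity and $C_1=0$ show that $1-t+t\mu^*\in M^{\gC}_{\theta\theta'}$. Hence $\mu_{\theta\theta'}\ge1-t$. Let $\omega$ minimize $d$ over $\Omega_=$. In (\ref{F}) we then have $h_\omega(\theta')\ge0$ by Lemma~\ref{lem}, and $h_\omega(\theta)\ge\lmax-\dhi>0$ by (\ref{outer}). Each bracket in (\ref{F}) is therefore at most
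\[
\lambda-(1-t)(\lmax-\dhi)\le\dhi+2\lambda-\lmax,
\]
which proves (\ref{gap}).
\end{IEEEproof}

\begin{remark}
In the setting of \cite{lo}, let $c_n$ be the minimum of $\frac1n\min_{\SP}C(q_\theta\|q_{\theta'})$ over the policies that meet (C). The statement of \cite[Theorem 2]{lo} is that $\liminf_n\frac1n\log(1/\alpha^*_{\gC}(n))=\inf_nc_n=\liminf_nc_n$. Hence $\inf_nc_n=E_{\gC}$. Since $C(q_\theta\|q_{\theta'})\le-\log\beta(\theta,\theta')$, Proposition~\ref{ach} also gives $0\le c_n-E_{\gC}=O(\log n/n)$.
\end{remark}

\begin{remark}\label{rem:scalar}
For $s>0$ the thresholds come from scalar equations. Let $m_\theta=m(R_\theta)$, and let
\[
I_\theta(v)=\min_{Q:\,m(Q)=v}D_\theta(Q)=\sup_{t\in\mathbb R}\big\{tv-\log\mathbb E_{R_\theta}e^{t(X-Z)}\big\}
\]
be the Cram\'er rate function. For $m_\theta\le m_{\theta'}$, let $\delta_{\theta\theta'}$ be the minimum of $d$ over configurations with hypotheses $\theta,\theta'$. It is zero if $m_{\theta'}-m_\theta\le s$. Otherwise
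\begin{equation}
\delta_{\theta\theta'}=I_\theta(v)=I_{\theta'}(v+s), \label{scalar}
\end{equation}
where $v$ is the unique point of $(m_\theta,m_{\theta'}-s)$ at which the second equality holds. Indeed, $I_\theta$ increases strictly to the right of $m_\theta$, $I_{\theta'}$ decreases strictly to the left of $m_{\theta'}$, and every compatible pair has $m(Q_1)\ge v$ or $m(Q_2)\le v+s$. The threshold $\dlo$ is the least $\delta_{\theta\theta'}$ with $p\ne p'$, and $\dhi$ is the least one with $p\ne p'$ and $u=u'$.
\end{remark}

\begin{remark}
The order of the remainder in (\ref{main}) cannot be improved in general. Let $s>0$, $\dlo>0$ and $\lambda\le\dlo$, so that $E_G=\dlo$. For a pair in $\SP$, take $v$ from (\ref{scalar}) and split the outputs according to whether their average exceeds $v+s$. With $W_n=\frac1n\sum_i(X_i-Z_i)$, constraint (\ref{con}) gives
\[
\beta(\theta,\theta')\le\Pr\nolimits_\theta(W_n>v)+\Pr\nolimits_{\theta'}(W_n\le v+s).
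\]
Both levels lie strictly between $m_\theta$ and $m_{\theta'}$. By the Bahadur--Rao theorem \cite{bahadur}, each tail probability is $O(n^{-1/2}e^{-n\delta_{\theta\theta'}})$. By (\ref{pair}), the remainder is at least $\frac{\log n}{2n}-O(\frac1n)$.
\end{remark}

\section{Numerical Examples}
In all three examples $\mathcal U=\mathcal P=\{0,1\}$. Parameters are listed in the order $\theta=(0,0),(0,1),(1,0),(1,1)$, and $D(a\|b)$ denotes the binary divergence.

\emph{The example of \cite{lo}.} Here $\mathcal X=\mathcal Z=\{0,1\}$, $p_{X|\theta}(0)=0.1,\,0.25,\,0.8,\,0.9$, $s\in\{1,2\}$, and $\lambda\le0.16$. The single-slot upper bound plotted in \cite{lo} increases with $\lambda$. Take $\theta_1=(0,0)$, $\theta_2=(0,1)$ and $Q_j=R_{\theta_j}$. These pmfs are compatible and $d(\omega)=0$. In (\ref{F}) we have $h_\omega(\theta')=0$ and $h_\omega(\theta)\ge D(0.25\|0.8)>0.7$. Moreover $C_{1/2}>0.18$ for all pairs in $\SU$, so $\mu_{\theta\theta'}\ge1/2$. Hence $F(\omega)=0$, and $E_{\gC}=E_{\gB}=0$ over the whole plotted range.

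\emph{Failure of convexity and concavity.} Let $\mathcal X=\{0,1\}$, $\mathcal Z=\{0\}$, $s=0.2$, and $p_{X|\theta}(1)=0.1,\,0.38,\,0.62,\,0.9$. Using Remark~\ref{rem:scalar},
\[
\dlo=D(0.4\|0.38)\approx0.00084,\qquad \dhi\approx0.0051,\qquad \lmax=-\tfrac12\log(1-0.24^2)\approx0.0297.
\]
The value of $\dhi$ is bracketed by $D(0.13\|0.1)>0.0046$ and $D(0.33\|0.38)<0.0055$. Thus $0<\dlo<\dhi<\lmax/2$. By Corollary~\ref{cor}, $E_{\gC}=E_{\gB}$ on $[0,\lmax/2]$, and there the curve has the successive slopes $0,1,0$. It is neither convex nor concave, which answers the question raised in \cite[Section V]{lo}.

\emph{Sharpness of (\ref{gap}).} Let $\mathcal X=\{1,\dots,8\}$, $\mathcal Z=\{0\}$ and $s=7$. All pairs of pmfs are compatible, so $E_{\gB}=0$. For $k=0,\dots,3$, let $f_k$ be the mixture of the uniform pmfs on $\{1,\dots,2^k\}$ and on $\mathcal X$, with weights $1-\varepsilon$ and $\varepsilon$. Set $p_{X|u,p}=f_{u+2p}$. From $f_k\le2f_{k+1}$ we get
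\begin{equation}
C_\mu(f_k\|f_{k+1})\le(1-\mu)\log2. \label{nest}
\end{equation}
For $k<l$ and $0<\mu<1$, $C_\mu(f_k\|f_l)\to(1-\mu)(l-k)\log2$ as $\varepsilon\to0$. Hence $\lmax\le\log2$ and $\lmax\to\log2$.

Any $\omega\in\Omega_=$ involves the pmfs $f_{u_1}$ and $f_{u_1+2}$. In (\ref{F}), choose $\theta$ with pmf $f_{u_1+1}$ and $\theta'$ with pmf $f_{u_1+2}$. Then $h_\omega(\theta')\le0$ and $h_\omega(\theta)\le\max_x\log(f_{u_1}(x)/f_{u_1+1}(x))\le\log2$. By (\ref{nest}), $\mu_{\theta\theta'}\le1-\lambda/\log2$. So $F(\omega)\ge2\lambda-\log2$, and
\[
(2\lambda-\log2)^+\le E_{\gC}\le(2\lambda-\lmax)^+.
\]
The upper bound in (\ref{gap}) is therefore approached for every ratio $\lambda/\lmax$. For small $\varepsilon$ and $\lambda$ near $\lmax$, the Chernoff guarantee forces a privacy exponent near $\lambda$, while the guarantee on the error probability allows exponent zero.

\section{Conclusion}
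The optimal privacy exponent in the model of \cite{lo} has a single-letter expression for all finite hypothesis alphabets. Under a guarantee on the utility error probability, it is the utility exponent clipped to $[\dlo,\dhi]$. The Chernoff guarantee gives the same value for $\lambda\le\max\{\dhi,\lmax/2\}$ and can be much more costly above that level. For $s>0$, causality does not change either exponent. The results determine the optimal error probability up to polynomial factors, and finding those factors remains open.

\appendices
\section{Proof of Lemma~\ref{lem}}\label{app:lem}
\begin{IEEEproof}
Suppose $h_\omega(\theta)<0$. Then $D_\theta(Q_j)<D_{\theta_j}(Q_j)\le d(\omega)$ for some $j$, and in particular $d(\omega)>0$. Since $p_1\ne p_2$, there is an $i\in\{1,2\}$ with $p_i\ne p$. For $0<\eta<1$, the tuple
\[
\omega'=\big(\theta,\ \theta_i,\ (1-\eta)Q_j+\eta R_{\theta_i},\ (1-\eta)Q_i+\eta R_{\theta_i}\big)
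\]
is a configuration, because $(Q_j,Q_i)$ and $(R_{\theta_i},R_{\theta_i})$ are compatible pairs. It belongs to $\Omega_=$ if $\omega\in\Omega_=$ and $u=u_1$. For small $\eta$, its first divergence is below $d(\omega)$ by continuity. Its second divergence is at most $(1-\eta)d(\omega)$ by convexity. So $d(\omega')<d(\omega)$, which contradicts minimality.
\end{IEEEproof}

\section{Proof of Proposition~\ref{conv}}\label{app:conv}
We use the following facts on types \cite[Section 11.1]{cover}. There are at most $(n+1)^{|\mathcal A|}$ types of length $n$. Each sequence in the type class $T_Q$ has probability $e^{-n(H(Q)+D_\theta(Q))}$ under $\theta$, and
\begin{equation}
(n+1)^{-|\mathcal A|}e^{-nD_\theta(Q)}\le R_\theta^n(T_Q)\le e^{-nD_\theta(Q)}. \label{types}
\end{equation}

\begin{IEEEproof}
Let $W(y^n|Q)$ be the probability of the output $y^n$ when the input is uniform on $T_Q$. Then $q_\theta(y^n)=\sum_QR^n_\theta(T_Q)W(y^n|Q)$ for every $\theta$. Apply (\ref{pair}) and the inequality $\min\{\sum_ia_i,\sum_jb_j\}\le\sum_{i,j}\min\{a_i,b_j\}$ for nonnegative numbers. This yields $(\theta_1,\theta_2)\in\SP$ and types $Q_1,Q_2$ such that
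\begin{equation}
\alpha_P\le|\Theta|^2(n+1)^{2|\mathcal A|}\,\Gamma, \label{Gam}
\end{equation}
where
\[
\Gamma=\sum_{y^n}\gamma(y^n),\qquad \gamma(y^n)=\min_{j=1,2}R^n_{\theta_j}(T_{Q_j})W(y^n|Q_j).
\]
We may assume $\Gamma>0$. Then the two types share an output, so $\omega=(\theta_1,\theta_2,Q_1,Q_2)\in\Omega$. By (\ref{types}), $\Gamma\le e^{-nd(\omega)}$.

For every $\theta$ and $j$ we have $q_\theta(y^n)\ge\gamma(y^n)R^n_\theta(T_{Q_j})/R^n_{\theta_j}(T_{Q_j})$. Maximizing over $j$ gives
\begin{equation}
q_\theta(y^n)\ge\gamma(y^n)\,e^{-nh_\omega(\theta)}. \label{dom}
\end{equation}
Fix $(\theta,\theta')\in\SU$. Under (B), (\ref{pair}) and (\ref{dom}) give
\[
e^{-n\lambda}\ge p_{\min}\beta(\theta,\theta')\ge p_{\min}\Gamma\exp\big(-n\max\{h_\omega(\theta),h_\omega(\theta')\}\big).
\]
Under (C), some $\mu\in[0,1]$ has $C_\mu(q_\theta\|q_{\theta'})\ge n\lambda$. By data processing, $C_\mu(q_\theta\|q_{\theta'})\le nC_\mu(p_{X|\theta}\|p_{X|\theta'})$, so $\mu\in M^{\gC}_{\theta\theta'}$. By (\ref{dom}),
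\[
e^{-n\lambda}\ge\sum_{y^n}q_\theta(y^n)^\mu q_{\theta'}(y^n)^{1-\mu}\ge\Gamma\exp\big(-n[\mu h_\omega(\theta)+(1-\mu)h_\omega(\theta')]\big).
\]
In either case,
\[
\Gamma\le p_{\min}^{-1}\exp\Big(-n\lambda+n\max_{\mu\in M^G_{\theta\theta'}}[\mu h_\omega(\theta)+(1-\mu)h_\omega(\theta')]\Big).
\]
This holds for every pair in $\SU$. Together with $\Gamma\le e^{-nd(\omega)}$, it gives $\Gamma\le p_{\min}^{-1}e^{-nJ_G(\omega)}$. Substitution in (\ref{Gam}) completes the proof.
\end{IEEEproof}

\section{Proof of Proposition~\ref{ach}}\label{app:ach}
\begin{IEEEproof}
Write $J=J_G(\omega)$, $h=h_\omega$, $x_-=\min\mathcal X$, $x_+=\max\mathcal X$, and $\Delta=x_+-x_->0$. Steps 1--4 treat $s>0$, and Step 5 treats $s=0$. Throughout, $n$ is large.

\emph{Step 1: Parameters.} Let $L=\lceil c\log n\rceil$, with the constant $c$ so large that
\begin{equation}
2^L>(n+1)^{|\mathcal X|},\qquad \exp\big(-2L\Delta s/(\Delta+s)^2\big)\le n^{-3}. \label{L}
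\end{equation}
Put $\ell=2L+2$ and $k=\lceil4\ell\Delta/s\rceil$. Divide the horizon into a header of $k+\ell+2$ slots, a body of $N$ slots, and a trailer of $L$ slots. Then $n-N=O(\log n)$.

Choose types $\hat Q_1,\hat Q_2$ of length $N$ with $\|\hat Q_j-Q_j\|_1=O(1/n)$. The modulus of continuity of $t\log t$ gives a constant $K_0$ with
\begin{equation}
N|D_\theta(\hat Q_j)-D_\theta(Q_j)|\le K_0\log n\quad\text{for all }\theta,j. \label{round}
\end{equation}
For a constant $K\ge1$, to be fixed in Step 3, let
\[
\epsilon_j=n^{-K}\exp\big(-N[J-D_{\theta_j}(Q_j)]\big).
\]
Since $J\ge d(\omega)$, we have $\epsilon_1+\epsilon_2\le1$.

Let $\bar y=\max\{x_-,m(Q_1),m(Q_2)\}$. Compatibility and $x_--s\le m(Q_j)\le x_+$ imply that $\bar y\in[x_-,x_+]$ and $0\le\bar y-m(Q_j)\le s$. Let $y^*\in\{x_-,x_+\}^N$ have $\lfloor t(\bar y-x_-)/\Delta\rfloor$ symbols $x_+$ among its first $t$ entries, for each $t$. Then $|\sum_{i\le t}y_i^*-t\bar y|\le\Delta$.

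\emph{Step 2: The policy.} Define the two reserves
\[
V_t=\sum_{i\le t}(y_i+z_i-x_i),\qquad V_t'=st-V_t.
\]
Constraint (\ref{con}) holds on every prefix exactly when both stay nonnegative. Since $0\le z_t\le s$, a single slot has the following effects.
\begin{itemize}
\item Copying, that is $y_t=x_t$, lowers neither reserve.
\item Any output lowers each reserve by at most $\Delta$.
\item The output $x_+$ does not lower $V$, and raises it by at least $\Delta$ if $x_t=x_-$.
\item The output $x_-$ does not lower $V'$, and raises it by at least $\Delta$ if $x_t=x_+$.
\end{itemize}

\emph{Header.} Copy for $k$ slots. The larger reserve is then at least $sk/2\ge2\ell\Delta$. Let $a=x_+$ if $V_k\le V_k'$ and $a=x_-$ otherwise, and output $a$ for $\ell$ slots. The reserve that was larger stays at least $\ell\Delta$, and the other does not decrease. If both are now at least $\ell\Delta$, output the flag $(x_-,x_+)$ and become \emph{active}; both reserves are then at least $2L\Delta$. Otherwise output the flag $(a,a)$, which keeps both nonnegative, and copy in all remaining slots.

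\emph{Body, if active.} In the $t$-th body slot, output $y_t^*$ if this leaves both reserves at least $L\Delta$, and copy otherwise. Both reserves stay at least $L\Delta$.

\emph{Trailer, if active.} Any word in $\{x_-,x_+\}^L$ can now be sent without making a reserve negative. By (\ref{L}), we can assign distinct words to the types of length $N$ on $\mathcal X$ and to one extra symbol $*$. If the body input has joint type $\hat Q$, send $*$ with probability $\sum_{j:\hat Q_j=\hat Q}\epsilon_j$. Otherwise send the type of the $x$-sequence in the body.

This policy is causal and satisfies (\ref{con}) on every prefix.

\emph{Step 3: The utility guarantee.} The flag tells an observer whether the policy is active. Let $S$ be the content of the trailer if it is, and the type of the body output if it is not. Then $S$ is a function of $Y^n$, and it equals either $*$ or the type of the $x$-sequence in the body. By (\ref{types}) and (\ref{round}),
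\begin{equation}
\Pr\nolimits_\theta(S=\tau)\le p_{X|\theta}^N(T_\tau),\qquad
\Pr\nolimits_\theta(S=*)\le\sum_j\epsilon_je^{-ND_\theta(\hat Q_j)}\le2n^{K_0-K}e^{-N(J+h(\theta))} \label{S}
\end{equation}
for every $\theta$ and every type $\tau$ on $\mathcal X$. Fix $(\theta,\theta')\in\SU$.

For $G=\gB$, (\ref{J}) gives $J+\max\{h(\theta),h(\theta')\}\ge\lambda$. Data processing, (\ref{S}), and $\min\{f,g\}\le f^\mu g^{1-\mu}$ yield
\[
\beta(\theta,\theta')\le e^{-N\lmax}+2n^{K_0-K}e^{-N\lambda}.
\]
Since $n-N=O(\log n)$ and $\lambda<\lmax$, this is $o(e^{-n\lambda})$ if $K$ is large enough. By (\ref{pair}), (B) holds.

For $G=\gC$, abbreviate $C_\mu=C_\mu(p_{X|\theta}\|p_{X|\theta'})$. Data processing and (\ref{S}) yield, for every $\mu\in[0,1]$,
\begin{equation}
e^{-C(q_\theta\|q_{\theta'})}\le e^{-NC_\mu}+2n^{K_0-K}e^{-N[J+\mu h(\theta)+(1-\mu)h(\theta')]}. \label{Cb}
\end{equation}
By (\ref{J}), some $\mu_0$ satisfies both $C_{\mu_0}\ge\lambda$ and $J+\mu_0h(\theta)+(1-\mu_0)h(\theta')\ge\lambda$. Let $\mu^*$ maximize $C_\mu$, and take $\mu=(1-\eta)\mu_0+\eta\mu^*$ with $\eta=K_1(\log n)/N$. Concavity gives $C_\mu\ge\lambda+\eta(\lmax-\lambda)$. The right side of (\ref{Cb}) is thus at most
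\[
e^{-N\lambda}\Big(n^{-K_1(\lmax-\lambda)}+2n^{K_0-K+K_1|h(\theta)-h(\theta')|}\Big).
\]
Choose first $K_1$ and then $K$ large enough. The bound is then $o(e^{-n\lambda})$ for all pairs in $\SU$, and (C) holds.

\emph{Step 4: The privacy test.} Some header input activates the policy: take any first $k$ inputs, and follow them by $\ell$ inputs whose $x$-component is the element of $\{x_-,x_+\}$ other than $a$. Fix one activating header input $\xi$. Its length is $O(\log n)$, so its probability is at least $n^{-O(1)}$ under every $\theta$.

Fix $j$, and let the body input be uniform on $T_{\hat Q_j}$. We claim that, after $\xi$, the body output equals $y^*$ with probability at least $1/(2N)$. Number the body slots $1,\dots,N$ and put
\[
B_t=\sum_{i\le t}\big(z_i-x_i+m(\hat Q_j)\big),\qquad v=\bar y-m(Q_j)\in[0,s],\qquad A=L\Delta/2.
\]
Outputting $y_1^*,\dots,y_t^*$ changes $V$ by $B_t+vt+r_t$ and $V'$ by $-B_t+(s-v)t-r_t$, where
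\[
|r_t|\le\Delta+N|m(\hat Q_j)-m(Q_j)|=O(1).
\]
In particular $|r_t|\le A$. Both reserves start at $4A$ or more, and the policy follows $y^*$ as long as they stay at $2A$ or more. So the body output is $y^*$ provided that
\begin{equation}
-A-vt\le B_t\le A+(s-v)t\quad\text{for all }t\le N. \label{cone}
\end{equation}

Suppose $v\le s/2$. Then it suffices that $0\le B_t\le A+st/2$ for all $t$. For the first inequality we use the classical cyclic shift argument, cf.\ \cite{spitzer}. Since $B_N=0$, rotating a sequence so that it starts just after a minimum of $B_t$ makes all partial sums nonnegative. Each orbit under rotation has at most $N$ elements, so $\Pr(B_t\ge0\text{ for all }t)\ge1/N$.

For the second inequality, note that $B_t$ is a sum of $t$ samples drawn without replacement from a population of mean zero and range at most $\Delta+s$. Hoeffding's inequality \cite[Theorems 2 and 4]{hoeffding} states that $\Pr(B_t\ge b)\le\exp(-2b^2/(t(\Delta+s)^2))$ for $b>0$. Using $(A+st/2)^2\ge2Ast$ and (\ref{L}), we get $\Pr(B_t>A+st/2)\le n^{-3}$. Thus (\ref{cone}) has probability at least $1/N-Nn^{-3}\ge1/(2N)$. If $v>s/2$, the same argument applies to $-B_t$. This proves the claim.

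Let $y^\circ$ consist of the header output for $\xi$, the body $y^*$, and the trailer word for $*$. This sequence does not depend on $j$. By the claim, (\ref{types}) and (\ref{round}),
\begin{equation}
q_{\theta_j}(y^\circ)\ge n^{-O(1)}R^N_{\theta_j}(T_{\hat Q_j})\,\epsilon_j\ge n^{-O(1)}e^{-NJ},\qquad j=1,2. \label{priv}
\end{equation}
Since $\beta(\theta_1,\theta_2)\ge\min_jq_{\theta_j}(y^\circ)$, the proposition follows for $s>0$.

\emph{Step 5: The case $s=0$.} Let $N=n-2$. Let $Q_j'$ be the mixture of $Q_j$ and the uniform pmf on $\mathcal X$, with weight $K_2/N$ on the latter. Choose a type $\hat Q_1$ of length $N$ with $N\|\hat Q_1-Q_1'\|_\infty\le1$. Every point in the span of $\Lambda$ is within a fixed sup-norm distance $\rho$ of $\Lambda$. So there is a $w\in\Lambda$ with $\|w-N(Q_2'-Q_1')\|_\infty\le\rho$. Put $\hat Q_2=\hat Q_1+w/N$. With $K_2=|\mathcal X|(1+\rho)$, all entries of $\hat Q_2$ are nonnegative. Hence $\hat Q_2$ is a type with the same mean as $\hat Q_1$, and $\|\hat Q_j-Q_j\|_1=O(1/n)$ for $j=1,2$.

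Define $\epsilon_j$ as in Step 1 and fix $y^*\in T_{\hat Q_1}$. If $(x_1,x_2)=(x_-,x_+)$ and the other $N$ inputs have type $\hat Q$, output $y^\circ=(x_+,x_-,y^*)$ with probability $\sum_{j:\hat Q_j=\hat Q}\epsilon_j$. In all other events, output $x_1,x_2$ in nondecreasing order and copy the rest. The sum of the sequence is preserved, so (\ref{con}) holds. Let $S=*$ if $y_1>y_2$, and otherwise let $S$ be the type of the last $N$ outputs. Then (\ref{S}) and (\ref{priv}) hold, and the argument of Step 3 applies without change.
\end{IEEEproof}

\end{document}
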